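\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Revenue-Maximizing Shortlists for Quasi-Proportional Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A winners-pay quasi-proportional auction with exponent $p$ divides an item in proportion to the $p$th powers of the bids, and charges each bidder their bid per unit received. An extra bidder can lower its revenue. We ask which of $n$ candidates an auctioneer should admit, when the values are known and the admitted bidders play the pure-strategy Nash equilibrium. The answer changes at $p=1$. For every $p\ge1$, an optimal shortlist consists of the $k$ highest values, for some $k$. For every $p<1$, this can fail with four candidates, and for every fixed rational $p<1$, exact optimization is NP-hard. If the auctioneer chooses the exponent together with the shortlist, then admitting the $k$ highest values is optimal again. We also bound the gain from exclusion. For fixed $p$, the largest factor by which it can increase revenue is $\Theta(n^{1/(1+p)})$. With an optimized exponent, exclusion can still help, but by a factor of at most $4/3$.
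\end{abstract}

\section{Introduction}

A quasi-proportional auction \cite{tullock,mmn} shares an item among bidders according to a weight function $f$. We take $f(x)=x^p$ with $p>0$, so bidder $i$ receives
\begin{equation}
a_i(\mathbf b)=\frac{b_i^p}{\sum_j b_j^p}
\end{equation}
when the nonnegative bids are $\mathbf b$. (If all bids are zero, the item is shared equally.) In the winners-pay version, bidder $i$ pays $a_ib_i$. Revenue is therefore an average of the bids, weighted by the allocations.

Why turn a bidder away? A new bidder makes the others bid more, but may also take part of the item at a low price. Mirrokni et al.\ \cite{mmn} noticed that many weak bidders can spoil the revenue. They considered keeping only the two highest bids, and reported that a pure-strategy equilibrium may then fail to exist. Wen, Bax and Li \cite{wbl} studied one strong bidder facing identical weak bidders, a case they call OLOS. Their computations show that revenue at a fixed $p$ can rise and then fall with the number of bidders, while revenue at the best $p$ keeps rising. This suggests choosing a \emph{shortlist} before bidding begins. Weak bidders are useful mainly for the pressure they put on strong ones, and that pressure can be excessive, so it is not clear that the strongest candidates make the best shortlist.

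Exclusion has been studied for other payment rules. In the all-pay auction, it can be profitable to exclude the highest value \cite{bkv}, whereas in the all-pay lottery ($p=1$) exclusion does not help \cite{fang}. Recent work treats entry restrictions in rank-order contests with private abilities \cite{sun,liu}. A seller facing logit demand at fixed prices should offer the products with the highest prices \cite{tvr}, but the problem is NP-hard for mixtures of logits \cite{rstt}.

The closest result to ours is that of Zheng and Srikant \cite{zs}. They show that a platform maximizing the total revenue of sellers in a logit price competition should display the products of highest quality. We borrow their strategy of proving quasi-convexity in one player's type and then exchanging players. Their objective is the players' total payoff, while ours is the players' total payment. In our setting, the validity of the strategy depends on $p$.

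Let $N=\{1,\ldots,n\}$ be the candidates, with values $v_1\ge\cdots\ge v_n>0$. An admitted bidder has utility
\begin{equation}
u_i(\mathbf b)=a_i(\mathbf b)(v_i-b_i).
\end{equation}
The bidders know the values, and so does the auctioneer (ratios suffice). A shortlist is a set $L\subseteq N$ with $|L|\ge2$. It has a unique pure-strategy Nash equilibrium, whose revenue we denote by $R(L,p)$. We put $R^*(L)=\sup_{p>0}R(L,p)$, and assign revenue zero to a lone bidder. A shortlist is \emph{top} if no excluded candidate has a strictly higher value than an admitted one. Up to ties, the top shortlists are the sets $[k]=\{1,\ldots,k\}$. We prove the following:

\begin{enumerate}
\item For $p\ge1$, every optimal shortlist is top, even under a cap on its size (Theorem~\ref{thm:convex}).
\item For every $p<1$, there is an instance whose only optimal shortlist is $\{1,2,4\}$. For every fixed rational $p<1$, deciding whether some shortlist reaches a given revenue is NP-hard (Theorem~\ref{thm:concave}).
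\item Some top shortlist maximizes $R^*$, again under any cap on its size. This includes instances whose best exponent is below one (Theorem~\ref{thm:joint}).
\item For fixed $p$, exclusion multiplies revenue by at most $n^{1/(1+p)}$, and this order is attained. It multiplies $R^*$ by at most $4/3$. For OLOS, it strictly lowers $R^*$, which proves the monotonicity observed numerically in \cite{wbl} (Theorems~\ref{thm:gain} and~\ref{thm:tuned}).
\end{enumerate}

\section{Shortlists for a Fixed Exponent}

We first describe the equilibrium and how its revenue responds to the parameters. We then treat $p\ge1$ and $p<1$ in turn. Throughout the paper, $q=1/p$. For an allocation $a\in(0,1)$, we write
\[
c=1-a,\qquad D=c(c+q),\qquad \epsilon=\frac{a}{a+D},\qquad h=a(1-\epsilon),\qquad \mu=-\ln a-\frac1{c+q}.
\]
A subscript $i$ means evaluation at $a_i$. As $a$ increases, $\epsilon$ increases and $\mu$ decreases.

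\subsection{Equilibrium Bids and Revenue}

The function $\Psi(a)=a^q(1+q/c)$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. For a total weight $S>0$, define
\begin{equation}\label{eq:share}
a_i(S)=\Psi^{-1}(v_i/S^q),\qquad b_i(S)=(Sa_i)^q=\frac{v_ic_i}{c_i+q},\qquad P_i(S)=a_ib_i.
\end{equation}
The next lemma is a routine use of the share functions of contest theory \cite{ch}. Garimidi et al.\ \cite{gnr} prove its analogue for procurement.

\begin{lemma}\label{lem:eq}
For every $p>0$, each shortlist $L$ has a unique pure-strategy Nash equilibrium. It is given by (\ref{eq:share}) at the unique $S$ with $\sum_{i\in L}a_i(S)=1$.
\end{lemma}

\begin{proof}
A bidder whose rivals all bid zero has no best response. Any other bidder's best response lies in $(0,v_i)$. On that interval,
\[
\frac{\partial\ln u_i}{\partial b_i}=\frac{pc_i}{b_i}-\frac1{v_i-b_i}
\]
decreases strictly from $+\infty$ to $-\infty$. So the equilibria are the positive bid vectors with $b_i=v_ic_i/(c_i+q)$ for all $i$. With $S=\sum_jb_j^p$, these conditions read $\Psi(a_i)=v_i/S^q$. Finally, $\sum_{i\in L}a_i(S)$ decreases continuously and strictly from $|L|$ to $0$. \qed
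\end{proof}

By (\ref{eq:share}), bids and allocations are ordered like values. Adding a bidder raises $S$, which raises every other bid and lowers every other allocation. At an equilibrium we also have
\begin{equation}\label{eq:bounds}
b_i\le pv_ic_i,\qquad c_i\le b_i^{-p}\sum_{j\in L\setminus\{i\}}v_j^p,\qquad\text{and hence}\qquad b_i^{1+p}\le pv_i\sum_{j\in L\setminus\{i\}}v_j^p.
\end{equation}

Let $\beta_i=b_i(1-qa_i/D_i)$. This is the derivative of the payment $P_i=v_ia_ic_i/(c_i+q)$ with respect to $a_i$. A bar denotes an average over $L$ with weights proportional to $h_i$.

\begin{lemma}\label{lem:deriv}
The equilibrium revenue is smooth in the positive values and in $q$, and
\begin{align}
\frac{\partial R}{\partial\ln v_i}&=h_i\left[(1+p)b_i-p\bar\beta\right],\label{eq:dv}\\
\frac{\partial R}{\partial q}&=p\sum_ih_i\beta_i(\mu_i-\bar\mu)-\sum_i\frac{P_i}{c_i+q}.\label{eq:dq}
\end{align}
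\end{lemma}

\begin{proof}
We have $\partial_a\ln\Psi=q/h>0$ and $\partial_q\ln\Psi=-\mu$. The implicit function theorem, applied to $\Psi(a_i)=v_i/S^q$ and $\sum_ia_i=1$, gives smoothness and
\[
da_i=ph_i\left[d\ln v_i-\overline{d\ln v}+(\mu_i-\bar\mu)\,dq\right].
\]
Substitute this into $dP_i=P_i\,d\ln v_i+\beta_i\,da_i-P_i\,dq/(c_i+q)$ and sum. To obtain (\ref{eq:dv}), use the identity
\begin{equation}\label{eq:id}
P_i+ph_i\beta_i=(1+p)h_ib_i,
\end{equation}
which follows from $ha/D=a-h$. \qed
\end{proof}

\subsection{Convex Weight Functions}

Fix a nonempty set $J$ of bidders. Let $R_J(u,p)$ be the revenue when a newcomer with value $u>0$ joins them, and let $R_J(0,p)=R(J,p)$. This function is continuous on $[0,\infty)\times(0,\infty)$. At $u=0$, continuity follows from Lemma~\ref{lem:eq} if $|J|\ge2$, and from (\ref{eq:bounds}) if $|J|=1$.

Revenue need not increase with $u$. For $p\ge1$, however, it has no interior peak.

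\begin{lemma}\label{lem:qc}
If $p\ge1$ and $0\le u_0<u_1<u_2$, then
\[
R_J(u_1,p)<\max\{R_J(u_0,p),\,R_J(u_2,p)\}.
\]
\end{lemma}

The proof is in the appendix. Revenue equals $\sum_ib_i^{1+p}/\sum_ib_i^p$, and we show that, as $u$ varies, the numerator is a strictly convex function of the denominator.

\begin{theorem}\label{thm:convex}
Let $p\ge1$ and $2\le K\le n$. Every shortlist that maximizes $R(L,p)$ subject to $|L|\le K$ is top.
\end{theorem}

\begin{proof}
Suppose $i\in L$, $j\notin L$ and $v_j>v_i$. Apply Lemma~\ref{lem:qc} to $J=L\setminus\{i\}$ and $0<v_i<v_j$. Either $J$ or $J\cup\{j\}$ earns strictly more than $L$. If $J$ is a lone bidder, then it earns zero, so the better set is always a feasible shortlist. \qed
\end{proof}

The auctioneer thus needs to compare at most $n-1$ shortlists, each evaluated by solving one monotone equation.

\subsection{Strictly Concave Weight Functions}

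To see why $p=1$ is a threshold, suppose that the strong bidders' total payment peaks when the weak bidders take a certain small fraction of the item. Missing that fraction by $x$ costs order $x^2$. A weak bidder with allocation $x$ pays order $x^{1+q}$. For $q>1$, hitting the target matters more than what the weak bidders pay, so choosing them becomes a subset-sum problem. Encoding a target sum as a revenue peak is also the idea behind the hardness result in \cite{rstt}. The following lemma, proved in the appendix, carries it out for our equilibria.

\begin{lemma}\label{lem:gadget}
For each $q>1$, there are constants $\eta,\gamma>0$ with the following property. Let $z_1,\ldots,z_m$ and $B$ be positive integers with $B\le M=\sum_jz_j$, and let $\delta>0$ satisfy $\delta^{q-1}M^{q+1}\le\eta$. There are a number $g_0$ and an instance with two strong candidates $v_1>v_2$ and $m$ weaker candidates, with values $\Psi(\delta z_j)$, such that:
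\begin{enumerate}
\item Both strong candidates, together with any set of weak candidates whose $z_j$ sum to $B$, earn at least $g_0$.
\item Every other shortlist earns at most $g_0-\gamma\delta^2$.
\end{enumerate}
For fixed rational $q$ and rational $\delta$, the values and $g_0$ can be computed to relative error $2^{-\ell}$ in time polynomial in $\ell$ and the input length.
\end{lemma}

\begin{theorem}\label{thm:concave}
For every $p\in(0,1)$, there are values $v_1>v_2>v_3>v_4$ whose unique optimal shortlist is $\{1,2,4\}$. For every fixed rational $p\in(0,1)$, it is NP-hard to decide, given rational values and a rational target, whether some shortlist earns at least the target.
\end{theorem}

\begin{proof}
For the first claim, take $(z_1,z_2)=(2,1)$ and $B=1$ in Lemma~\ref{lem:gadget}.

For the second, we reduce from \textsc{Subset Sum} \cite{gj}. Apply the lemma with $\delta$ a power of two and $\log(1/\delta)=O(1+\log M)$. It remains to round the data. By (\ref{eq:id}), $|ph_i\beta_i|\le(1+p)P_i$, so (\ref{eq:dv}) gives
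\[
\sum_i\left|\frac{\partial\ln R}{\partial\ln v_i}\right|\le2(1+p).
\]
The values in the construction are bounded by a constant. Rounding them to a relative error that is a small constant times $\delta^2$ therefore changes every shortlist's revenue by at most $\gamma\delta^2/4$. Choose a rational target within $\gamma\delta^2/8$ of $g_0-\gamma\delta^2/2$. It is reached exactly when some subset of the $z_j$ sums to $B$. \qed
\end{proof}

\section{Shortlists with an Optimized Exponent}

We now let the auctioneer choose $p$ as well. Theorem~\ref{thm:convex} does not settle this case, because exponents below one are preferable when one value is far above the rest \cite{mmn,wbl}. We first show that top shortlists are nevertheless optimal. We then compare the gain from exclusion with and without the freedom to choose $p$.

\subsection{Optimality of Top Shortlists}

The instances in Theorem~\ref{thm:concave} rely on a weak bidder whose value can be too high. For $p\le1$, this happens only when the auctioneer would gain from a steeper weight function.

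\begin{lemma}\label{lem:steeper}
Let $p\le1$. If $\partial R/\partial v_i\le0$ for some admitted bidder $i$, then $\partial R/\partial p>0$.
\end{lemma}

We prove this in the appendix. Lemmas~\ref{lem:qc} and~\ref{lem:steeper} together cover all exponents.

\begin{theorem}\label{thm:joint}
Let $2\le K\le n$ and $1\le p_{\max}<\infty$. The maximum of $R(L,p)$ subject to $|L|\le K$ and $0<p\le p_{\max}$ is attained, and every maximizer has a top shortlist. Consequently,
\[
\max_{2\le|L|\le K}R^*(L)=\max_{2\le k\le K}R^*([k]).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:bounds}), revenue is at most $pv_1$. It therefore extends continuously by zero to $p=0$, and the maximum is attained.

Let $(L,p)$ be a maximizer, and suppose $i\in L$, $j\notin L$ and $v_j>v_i$. Put $J=L\setminus\{i\}$, and maximize $R_J$ over the rectangle $[0,v_j]\times[0,p_{\max}]$. On the sides $u=0$ and $u=v_j$, its values are at most $R(L,p)=R_J(v_i,p)$. So it has a maximizer $(u',p')$ with $0<u'<v_j$ and $p'>0$. If $p'\ge1$, this contradicts Lemma~\ref{lem:qc}. If $p'<1$, the point is interior and both partial derivatives vanish, which contradicts Lemma~\ref{lem:steeper}.

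The last statement follows by letting $p_{\max}\to\infty$. \qed
\end{proof}

\subsection{Auctioneer's Gain from Exclusion}

For a fixed exponent, admitting everyone can be very costly. Recall that OLOS means $v_1>v_2=\cdots=v_n$.

\begin{theorem}\label{thm:gain}
For every $p>0$ and every shortlist $L$,
\[
R(L,p)\le n^{1/(1+p)}R(N,p).
\]
For each fixed $p$, there are OLOS instances with $\max_LR(L,p)/R(N,p)=\Omega(n^{1/(1+p)})$ as $n\to\infty$.
\end{theorem}

\begin{proof}
For any $k$ positive bids, H\"older's inequality gives
\begin{equation}\label{eq:holder}
k^{-1/(1+p)}\max_ib_i\le k^{-1/(1+p)}\Big(\sum_ib_i^{1+p}\Big)^{1/(1+p)}\le\frac{\sum_ib_i^{1+p}}{\sum_ib_i^p}\le\max_ib_i.
\end{equation}
The highest bid under $L$ is at most the highest bid under $N$, so the upper bound follows.

For the lower bound, take $n$ large and $m=\lceil n^{p/(1+p)}\rceil$. Let $v_1=\Psi(1/2)$, and give everyone else the value $v_2=\Psi(1/(2m))=\Theta(n^{-1/(1+p)})$. The shortlist $[m+1]$ has $S=1$ and $a_1=1/2$, so it earns at least $2^{-1-q}$. Under $N$, each weak bidder receives at most $1/2$, and so bids at least $v_2/(1+2q)$. Their total weight is $\Omega(n/m)$. Hence $a_1=O(m/n)$ and $R(N,p)\le a_1v_1+v_2=O(n^{-1/(1+p)})$. \qed
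\end{proof}

An auctioneer who controls $p$ can instead answer extra bidders with a steeper weight function, and restore the strongest bidder's allocation.

\begin{lemma}\label{lem:limit}
For $2\le k\le n$, we have $\lim_{p\to\infty}R([k],p)=v_2$. Suppose also that $v_1>v_2$, that $k<k'\le n$, and that bidder $1$ receives $a$ under $([k],p)$. Then for every $a'\in[a,1)$, there is $p'>p$ such that bidder $1$ receives $a'$ under $([k'],p')$.
\end{lemma}

\begin{proof}
Since $a_2\le1/2$, we have $b_1\ge b_2\ge v_2/(1+2q)$. If $b_1$ stayed above a constant larger than $v_2$ along a sequence $p\to\infty$, the last inequality in (\ref{eq:bounds}) would fail. So $b_1\to v_2$, and (\ref{eq:holder}) gives $R\to v_2$.

If $v_1>v_2$, then also $c_1=qb_1/(v_1-b_1)\to0$. Under $[k']$, bidder $1$'s allocation is thus below $a$ at exponent $p$ and tends to one. The intermediate value theorem gives $p'$. \qed
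\end{proof}

In particular, the supremum $R^*([k])$ is attained whenever it exceeds $v_2$. The appendix uses Lemma~\ref{lem:limit} to prove our last result.

\begin{theorem}\label{thm:tuned}
With an optimized exponent, the following hold.
\begin{enumerate}
\item For all values and every shortlist $L$, $R^*(L)\le\frac43R^*(N)$.
\item For OLOS, $R^*([k])$ is strictly increasing in $k$.
\item For the values $(1.05,\,1,\,0.04)$, $R^*([2])>R^*([3])$.
\end{enumerate}
\end{theorem}

\section{Discussion}

For a fixed exponent, admitting bidders in order of value is optimal in every instance if and only if $p\ge1$. It is also optimal when the exponent is chosen together with the shortlist. Choosing the exponent is moreover a partial substitute for exclusion, since it recovers at least three quarters of the jointly optimal revenue with everyone admitted.

Two quantitative questions remain. We do not know the best constant in Theorem~\ref{thm:tuned}, and we expect it to be much closer to one than $4/3$. Also, Theorem~\ref{thm:concave} concerns exact optimization, and its revenue gaps are exponentially small. The worst-case loss from using the best top shortlist when $p<1$ is open.

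Our auctioneer knows the ratios of the values. One who knows only their ranking and a prior would maximize an average of revenues. Averages of quasi-convex functions need not be quasi-convex, so that problem calls for a different argument.

\appendix
\section{Proofs}

In the first two proofs, primes denote derivatives with respect to $S$. Let $W_j=Sa_j(S)$ be bidder $j$'s weight, and put
\[
t(a)=\epsilon\,(2c+q-1)>-1.
\]
From $\partial_a\ln\Psi=q/h$ we get $Sa_j'=-h_j$. Differentiating $a\epsilon=a^2/(a+D)$ with respect to $a$ gives $\epsilon(2+t)$. So, for every $q>0$,
\begin{equation}\label{eq:W}
W_j'=a_j\epsilon_j,\qquad SW_j''=-h_j\epsilon_j(2+t_j).
\end{equation}

\subsection{Proof for Lemma \ref{lem:qc}}

We need two elementary inequalities. They are the only places where $p\ge1$ is used.

\begin{lemma}\label{lem:ineq}
For $0<q\le1$ and $a,x\in(0,1)$,
\begin{align}
\frac{a^q-x^q}{q}&<a^{(1+q)/2}x^{(q-1)/2},\label{eq:A}\\
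h(a)\left(1+\frac{t(a)}2\right)^2&\le h(a)+h(1-a).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Inequality (\ref{eq:A}) is clear if $a\le x$. Otherwise, put $\lambda=\frac12\ln(a/x)$. By the convexity of $\sinh$ on $[0,\infty)$, the left side satisfies
\[
(ax)^{q/2}\,\frac{2\sinh(q\lambda)}q\le(ax)^{q/2}\,2\sinh\lambda<(ax)^{q/2}(a/x)^{1/2}.
\]

Inequality (\ref{eq:B}) says that $h(a)\,t(1+t/4)\le h(c)$, where $t=t(a)$. This is clear if $t\le0$, so assume $t>0$. Since $a+D-(2c+q-1)=a(1+a-q)>0$, we have $t\le a$. Also,
\[
h(a)=\frac{ac(c+q)}{1-ac+cq},\qquad h(c)=\frac{ac(a+q)}{1-ac+aq}=\frac{ac}{a+c/(a+q)}.
\]
If $a\le1/2$, then $h(a)/h(c)\le(c+q)/(a+q)\le c/a$. Thus
\[
h(a)\,t(1+t/4)\le h(c)\,c(1+a/4)\le h(c).
\]
If $a\ge1/2$, then $h(a)t=a\epsilon(1-\epsilon)(2c+q-1)\le ac/2$ and $a+c/a\le3/2$. Thus
\[
h(a)\,t(1+t/4)\le\tfrac58ac<\tfrac23ac\le h(c).
\]
\qed
\end{proof}

\begin{proof}[of Lemma \ref{lem:qc}]
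Let $S_0$ be the equilibrium total weight of $J$, or zero if $|J|=1$. For $S>S_0$, put $x=1-\sum_{j\in J}a_j(S)$. By Lemma~\ref{lem:eq}, $S$ is the equilibrium total weight when the newcomer has value $u=S^q\Psi(x)$. This value increases continuously and strictly from $0$ to $\infty$, so we may use $S$ as the parameter.

The newcomer's weight is $W=Sx=S-\sum_jW_j$. Define
\[
G(S)=S\,R_J(u,p)=W^{1+q}+\sum_{j\in J}W_j^{1+q}.
\]
By (\ref{eq:W}), $W'=Z$, where $Z=x+\sum_jh_j$. Since $W''=-\sum_jW_j''$, we obtain
\[
\frac{G''(S)}{q(1+q)S^{q-1}}
=x^{q-1}Z^2+\sum_ja_j^{1+q}\epsilon_j^2-\sum_jh_j\epsilon_j(2+t_j)\frac{a_j^q-x^q}{q}.
\]
Put $X_j=x^{(q-1)/2}h_j(1+t_j/2)$ and $Y_j=a_j^{(1+q)/2}\epsilon_j$. By (\ref{eq:A}), the $j$th term of the last sum is less than $2X_jY_j\le X_j^2+Y_j^2$. The right side is therefore strictly greater than
\begin{equation}\label{eq:rest}
x^{q-1}\Big[Z^2-\sum_jh_j^2(1+t_j/2)^2\Big].
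\end{equation}

The ratio $h(y)/y$ is decreasing and at most one. The allocations other than $a_j$, including $x$, sum to $c_j$. Hence $Z-h_j\ge h(c_j)$, and (\ref{eq:B}) gives $h_j(1+t_j/2)^2\le Z$. The sum in (\ref{eq:rest}) is thus at most $Z\sum_jh_j\le Z^2$. This proves $G''>0$.

Since $G$ extends continuously to $S_0$, it is strictly convex on $[S_0,\infty)$. Let $V=\max\{R_J(u_0,p),R_J(u_2,p)\}$. The strictly convex function $G(S)-VS$ is nonpositive at the weights corresponding to $u_0$ and $u_2$. It is therefore negative at the weight corresponding to $u_1$. \qed
\end{proof}

\subsection{Proof for Lemma \ref{lem:gadget}}

\begin{proof}
All constants depend only on $q$. Since $(\delta M)^{q-1}\le\eta$, taking $\eta$ small makes $\delta M$ as small as we need.

\emph{The strong candidates.} We have $P_j=S^qa_j^{1+q}$, so $P_j'(1)=\phi(a_j(1))$, where
\[
\phi(a)=a^{1+q}\left[(1+q)\epsilon(a)-1\right].
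\]
Direct substitution gives $\phi(1/2)=-2^{-1-q}/(3+2q)<0$ and
\[
3^{1+q}\left[\phi(2/3)+\phi(1/3)\right]=2^{1+q}\,\frac{3q-1}{7+3q}-\frac{4+3q}{7+6q}\ge\frac45-\frac7{13}>0.
\]
So, for small $\eta$, the function $a\mapsto\phi(a)+\phi(1-\delta B-a)$ changes sign on $[1/2,2/3]$. Let $\hat a_1$ be a root, and let $\hat a_2=1-\delta B-\hat a_1\in[1/4,1/2)$. Set $v_j=\Psi(\hat a_j)$ for $j=1,2$. At $S=1$, the strong candidates have allocations $\hat a_1,\hat a_2$, and the weak ones have allocations $\delta z_j$. All values are at most $\Psi(2/3)$.

Let $g=P_1+P_2$ and $g_0=g(1)=\hat a_1^{1+q}+\hat a_2^{1+q}\ge2^{-1-q}$. By construction, $g'(1)=0$. Differentiating $Sg=W_1^{1+q}+W_2^{1+q}$ twice and using (\ref{eq:W}) gives
\[
g''(1)=(1+q)\sum_{j=1}^2a_j^qh_j\epsilon_j\left[\frac{qa_j}{D_j}-2-t_j\right]<0,
\]
because $t_j>0$ and $qa_j/D_j<a_j/c_j\le2$. The pairs $(\hat a_1,\hat a_2)\in[1/2,2/3]\times[1/4,1/2]$ with $\phi(\hat a_1)+\phi(\hat a_2)=0$ form a compact set. Hence there are constants $\rho\in(0,1/2]$ and $\gamma_1>0$ such that
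\begin{equation}\label{eq:peak}
g(S)\le g_0-\gamma_1(S-1)^2\qquad\text{for }|S-1|\le\rho.
\end{equation}

\emph{Shortlists with both strong candidates.} Let $I$ be the set of admitted weak candidates, and let $A(S)$ be the sum of $a_i(S)$ over the shortlist. Then
\[
A(1)=1+\delta\Big(\sum_{j\in I}z_j-B\Big).
\]
If the $z_j$ in $I$ sum to $B$, the equilibrium has $S=1$ and earns at least $g_0$.

Otherwise, $\delta\le|A(1)-1|\le\delta M\le1$. Since $a_i$ decreases and $Sa_i$ increases, we have $a_i(S)\le2a_i(1)$ for $|S-1|\le\rho$. On this interval, $-A'=\sum_ih_i/S$ is at most $8$. It is also at least a positive constant, by the contribution of bidder $1$. For small $\eta$, the equilibrium therefore satisfies $\delta/8\le|S-1|\le\rho$. By (\ref{eq:peak}), the strong bidders pay at most $g_0-\gamma_1\delta^2/64$. The weak bidders pay at most
\[
2^q(2\delta M)^{1+q}\le2^{1+2q}\eta\,\delta^2.
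\]
Taking $\gamma=\gamma_1/128$ and $\eta$ small gives the required bound.

\emph{Shortlists missing a strong candidate.} The $p$th powers of the weak values sum to $O(\delta M)$. By (\ref{eq:bounds}), all bids in such a shortlist tend to zero with $\delta M$, uniformly. For small $\eta$, revenue is at most $g_0/2\le g_0-\gamma\delta^2$.

\emph{Computation.} Let $q$ and $\delta$ be rational. At rational $a$, the expression $\phi(a)+\phi(1-\delta B-a)$ is a rational linear combination of two $q$th powers of rationals. Its sign can be found exactly, by raising the absolute values of the two terms to the denominator of $q$. Bisection therefore approximates a root $\hat a_1$ to $\ell$ bits in polynomial time. The numbers $v_1,v_2,g_0$ are Lipschitz functions of this root and are bounded away from zero. They and the weak values are evaluated using arithmetic and roots of fixed order. \qed
\end{proof}

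\subsection{Proof for Lemma \ref{lem:steeper}}

\begin{proof}
By (\ref{eq:dv}), the hypothesis implies $\bar\beta>0$. We have $q\ge1$, and we must show that (\ref{eq:dq}) is negative. Label the admitted bidders so that $a_1$ is the largest allocation.

Suppose first that $a_1\le1/3$. We have $\beta_i=S^qa_i^q(1-qr_i)$, where $r=a/D$, and
\[
\frac{d}{da}\left[a^q(1-qr)\right]=qa^{q-1}\left[1-(1+q)r-(2c+q)r^2\right].
\]
For $a\le1/3$, we have $r\le3/(4+6q)$, so $(1+q)r\le3/5$ and $(2c+q)r^2\le27/100$. The derivative is therefore positive. Thus the $\beta_i$ are ordered like the allocations, while the $\mu_i$ are ordered oppositely. Chebyshev's sum inequality gives $\sum_ih_i\beta_i(\mu_i-\bar\mu)\le0$, and (\ref{eq:dq}) is negative.

Now suppose that $a_1\ge1/3$. Since $\bar\beta>0$, $\mu_i\ge\mu_1$ and $h_i\beta_i\le P_i$,
\[
\sum_ih_i\beta_i(\mu_i-\bar\mu)\le\sum_ih_i\beta_i(\mu_i-\mu_1)\le\sum_{i\ne1}P_i(\mu_i-\mu_1).
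\]
Put $y_i=\ln(a_1/a_i)$ and $\theta=1-1/(c_1+q)$. Then $P_i=a_ib_1e^{-qy_i}$, and
\[
\mu_i-\mu_1-\frac q{c_i+q}=y_i+\frac1{c_1+q}-\frac{1+q}{c_i+q}\le y_i-\theta.
\]
The maximum of $e^{-qy}(y-\theta)$ over $y$ is $e^{-1-q\theta}/q$. Hence
\[
\frac{\partial R}{\partial q}\le\frac1q\sum_{i\ne1}P_i(y_i-\theta)-\frac{P_1}{c_1+q}
\le\frac{c_1b_1}{q^2e^{1+q\theta}}-\frac{a_1b_1}{c_1+q}.
\]
We have $c_1/a_1\le2$, $(c_1+q)/q^2\le1+c_1$, and $e^{q\theta}\ge1+\theta\ge(1+2c_1)/(1+c_1)$. So the ratio of the first term on the right to the second is at most
\[
\frac{2(1+c_1)^2}{e(1+2c_1)}\le\frac8{3e}<1.
\]
\qed
\end{proof}

\subsection{Proof for Theorem \ref{thm:tuned}}

\begin{proof}[of part 1]
Let $V=R^*(N)$. By Lemma~\ref{lem:limit}, $V\ge v_2$. Revenue never exceeds $v_1$, so we may assume $v_1>v_2$. By Theorem~\ref{thm:joint}, it suffices to bound $R([k],p)$ for $k<n$ and any $p$.

Let $a=1-c$ be bidder $1$'s allocation under $([k],p)$, and put $\pi(a)=ac/(c+q)$. Every other bid is at most $v_2/(1+q)$, so
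\[
R([k],p)\le v_1\pi(a)+\frac{c}{1+q}V.
\]
A bidder's payment at a given allocation increases with the exponent. Lemma~\ref{lem:limit} therefore gives $V\ge v_1\pi(a')$ for all $a'\in[a,1)$.

Put $\sigma=\sqrt{q/(1+q)}$ and $\xi=(c+q)/(1+q)\in(\sigma^2,1)$. Then
\[
\frac c{1+q}=\xi-\sigma^2,\qquad \pi(a)=(1+q)\left[(1-\sigma)^2-\frac{(\xi-\sigma)^2}{\xi}\right].
\]
If $\xi\le\sigma$, take $a'=a$ to get $R([k],p)/V\le1+\sigma-\sigma^2\le5/4$. If $\xi=\sigma+d$ with $d>0$, take the $a'>a$ that corresponds to $\xi=\sigma$. This gives
\[
\frac{R([k],p)}V\le1-\frac{d^2}{(1-\sigma)^2}+d+\sigma-\sigma^2
\le1+\frac{(1-\sigma)^2}4+\sigma-\sigma^2
=\frac43-\frac34\Big(\sigma-\frac13\Big)^2.
\]
\qed
\end{proof}

\begin{proof}[of part 2]
Under $[k]$, the weak bidders all bid $b_2$, and
\[
\frac{R}{b_2}=c_1+a_1(a_1/a_2)^q\ge1+qa_1\ln(a_1/a_2),\qquad \frac{v_2}{b_2}\le1+2q.
\]
The proof of Lemma~\ref{lem:limit} shows that $a_1\to1$ as $p\to\infty$. So $R>v_2$ for large $p$, and $R^*([k])$ is attained at some $p$.

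By Lemma~\ref{lem:limit}, there is $p'>p$ at which bidder $1$ has the same allocation under $[k+1]$. Each weak bidder's allocation falls from $c_1/(k-1)$ to $c_1/k$, and $q$ falls too. By (\ref{eq:share}), both $b_1$ and $b_2$ rise strictly. So does the revenue $a_1b_1+c_1b_2$. \qed
\end{proof}

\begin{proof}[of part 3]
Consider the values $(1.05,1,u)$ with $0<u\le0.04$. We claim that, for every $p$, revenue has a negative derivative in $u$ wherever it exceeds one.

If $R>1$, then $b_1>1$, so $q<c_1/20$. This gives
\[
h_1\beta_1=b_1(h_1-qa_1\epsilon_1)\ge-1.05q\ge-0.0525c_1.
\]
Since $c_1/2\le a_2\le1/2$, we have $a_2/D_2\le2$. Hence $h_2\ge c_1/6$ and $\beta_2\ge(1-2q)/(1+2q)\ge9/11$. Likewise $\beta_3\ge0$. Finally, $\sum_ih_i\le D_1+c_1\le2.05c_1$. Therefore
\[
\bar\beta\ge\frac{3/22-0.0525}{2.05}>0.04\ge u\ge(1+q)b_3,
\]
and (\ref{eq:dv}) proves the claim.

Lowering $u$ from $0.04$ to zero now shows that $R([3],p)>1$ implies $R([2],p)>R([3],p)$. If $R^*([3])>1$, the supremum is attained, and we are done. Otherwise, the proof of part 2 gives $R^*([2])>1\ge R^*([3])$. \qed
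\end{proof}

\end{document}
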